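# From Policy Existence to Policy Improvement by Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker may be able to show that personalization helps without being able to say whom to treat. Bastani, Bastani, and Chen formalized these tasks as the *policy existence* and *improving policy* problems. They gave a polynomial gap between the two for monotone algorithms that see equally many units of each of $k$ types. We ask how large a gap can remain when the experimenter chooses which types to sample. Let $\delta$ be the error level, and let $d=\min\{k,\lfloor\log(1/\delta)\rfloor\}$. If the allocation is fixed before any outcome is seen, then the largest gap, over all classes of instances and with no restriction on the algorithms, is $\Theta(d\log(ek/d))$. At a fixed error level, this is $\Theta(\log k)$. If the allocation is sequential, then the largest gap is between $\Omega(\log^2d)$ and $O(\log k+\log^2d)$, so its worst case over $\delta$ is $\Theta(\log^2k)$. Both upper bounds convert an arbitrary existence test into a policy learner, with no knowledge of the instances on which the test succeeds. Thus, at a fixed error level, no polynomial gap between the two problems survives a free choice of design.

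## 1 Introduction

Before targeting a treatment, a decision-maker would like to know whether targeting is worthwhile. For instance, a clinic might first ask whether a reminder helps some patients and deters others, and only then ask which patients should receive it. The first question can be answered by pooling weak evidence across many patient types, even if no single type stands out.

Bastani, Bastani, and Chen (2026) make this distinction precise. An algorithm that outputs an improving policy also shows that one exists, so existence reduces to improvement. Their main theorem is evidence that this reduction cannot be reversed. It gives instances on which every monotone algorithm for improvement needs polynomially more samples than an existence test.

Their model, however, fixes a balanced sample. One reason to test for existence is to decide whether to run an experiment, and an experiment can recruit heavily from some types and ignore others. This suggests the following question: *if $N$ samples suffice to certify that an improving policy exists, how large an experiment is needed to find one?* The difficulty is that the test is arbitrary. It may exploit any structure in the instances, and it need not point to any type.

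We show that, at a fixed error level, $O(N\log k)$ samples always suffice, even if they must all be allocated in advance. For such experiments the logarithm is necessary, and we determine the optimal overhead at every error level. We also bound the overhead for sequential experiments, where it is exponentially smaller at high confidence.

### 1.1 Related Work

The existence problem is the test for qualitative interaction of Gail and Simon (1985). Its one-sided version, which asks whether some arm of a bandit exceeds a threshold, is studied under adaptive sampling by Kaufmann et al. (2018) and Imbens et al. (2026). The corresponding search problem is known as good arm identification or 1-identification (Kano et al., 2019; Katz-Samuels and Jamieson, 2020; Li and Cheung, 2026). For a fixed instance and $\delta\to0$, testing and search have the same leading-order expected cost (Kaufmann et al., 2018; Degenne and Koolen, 2019). Finite-sample bounds in this literature are stated in terms of the arm gaps. We instead compare against the best test for an arbitrary class of instances, at finite $\delta$ and under a hard budget. We are not aware of an earlier comparison of this kind.

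Our proofs borrow several ideas. Subsampling at geometrically spaced scales is Levin's work investment strategy (see Goldreich, 2014). Choosing multiple testing thresholds on held-out data appears in Rubin et al. (2006). Our Lemma 2 is proved by the second moment method. Its closest predecessor is Proposition 3.3 of Addario-Berry et al. (2010), which treats symmetric families of sets with a common signal strength. Knockout tournaments with growing effort go back to Feige et al. (1994); see also Karnin et al. (2013).

Finally, Grossman and Moshkovitz (2016) and Gong and Sellke (2023) study fixed-budget search among infinitely many arms, a constant fraction of which are good. Gong and Sellke prove that a factor $(\log\log(1/\delta))^2$ is necessary and sufficient there. Our term $\log^2d$ is the same phenomenon, and Theorem 2 is a finite Gaussian counterpart of their lower bound.

### 1.2 Contributions

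Our main contribution is the exact order of the gap for one-shot designs (Theorem 3). At fixed $\delta$, Levin's strategy with a Bonferroni correction would lose two logarithms. One comes from the unknown effect size, and the other from multiplicity. We remove the second by extracting Bonferroni weights from the existence test itself, and we prove that the first is unavoidable.

Our second contribution is a simple reduction for sequential designs (Theorem 1). It runs the test, and then enters each type into a tournament in proportion to how often the test sampled it. Its overhead is optimal whenever $\log^2d\ge\log k$ (Theorem 2). We do not determine the sequential gap at fixed $\delta$.

## 2 Problem Formulation

We use the model of Bastani et al. (2026), and change only how the data are collected.

### 2.1 Instances and Problems

An instance $P\in\mathcal P_k$ specifies an outcome distribution $\mathcal N(\mu_{x,t},\sigma_{x,t}^2)$ for each type $x\in[k]$ and treatment $t\in\{0,1\}$. The variances are positive and known. Write
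$$\tau_x=\mu_{x,1}-\mu_{x,0},\qquad\sigma_x^2=\sigma_{x,0}^2+\sigma_{x,1}^2,\qquad\theta_x=\tau_x/\sigma_x,\qquad\theta_{x,+}=\max\{\theta_x,0\}.$$
A partial policy $\pi$ assigns a treatment to some of the types. It is *improving* if it beats each constant policy when completed by that policy, or equivalently if
$$\sum_{x:\pi(x)=1}\tau_x>0>\sum_{x:\pi(x)=0}\tau_x.$$
Such a policy exists exactly when $\theta$ has both a positive and a negative entry. We then call $P$ *mixed*.

- **Policy existence problem:** Output $1$ if $P$ is mixed, and $0$ otherwise.
- **Improving policy problem:** Output an improving policy if $P$ is mixed, and $0$ otherwise.

In both problems, an algorithm may abstain by returning $??$.

### 2.2 Designs

A *sample* of type $x$ consists of an untreated outcome $Y_0$ and an independent treated outcome $Y_1$. Allowing unpaired units would change budgets by at most a factor of two. An algorithm with *budget* $N$ may be randomized. It draws $N_x$ samples of type $x$, where $\sum_xN_x\le N$ always. It is

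- **one-shot** if it chooses all the $N_x$ before seeing any outcome, and
- **sequential** if it may choose each type using earlier outcomes.

The balanced design is the one-shot design with $N_x=N/k$.

A sample is equivalent to its *score* $(Y_1-Y_0)/\sigma_x\sim\mathcal N(\theta_x,1)$ together with its *remainder* $\sigma_{x,0}^2Y_1+\sigma_{x,1}^2Y_0$. These are independent, and their means can be set separately. Given $P$, let $P^-$ be the instance with each $\theta_x$ replaced by $\min\{\theta_x,0\}$, and with the same variances and remainder distributions. Note that $P^-$ is not mixed. In our lower bounds, all remainders have mean zero.

### 2.3 Sample Complexity Gap

An algorithm *solves* a problem on $\mathcal Q\subseteq\mathcal P_k$ if it meets two conditions. First, it is valid: on every $P\in\mathcal P_k$, it gives an incorrect output other than $??$ with probability at most $\delta$. Second, on every $P\in\mathcal Q$, it abstains with probability at most $\delta$.

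**Definition 1.** Let $N^{\rm one}_{\rm exist}(\mathcal Q,\delta)$ and $N^{\rm one}_{\rm imp}(\mathcal Q,\delta)$ be the least positive integer budgets with which one-shot algorithms solve the two problems on $\mathcal Q$. The *one-shot gap* is
$$\Gamma^{\rm one}(k,\delta)=\sup_{\mathcal Q\subseteq\mathcal P_k}\frac{N^{\rm one}_{\rm imp}(\mathcal Q,\delta)}{N^{\rm one}_{\rm exist}(\mathcal Q,\delta)},$$
where the supremum is over classes with a finite denominator. The *sequential gap* $\Gamma^{\rm seq}(k,\delta)$ is defined in the same way.

Both gaps are at least $1$, because existence reduces to improvement. Throughout, we assume that $k\ge2$ and $\delta\le1/20$, and we set
$$D=\log(1/\delta),\qquad d=\min\{k,\lfloor D\rfloor\}\ge2.$$
The letters $c$ and $C$ denote positive absolute constants that may change between uses. We write $\log_+y=\log\max\{1,y\}$.

## 3 Theoretical Analysis

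Section 3.1 describes the steps shared by our two reductions. Section 3.2 treats sequential designs, and Section 3.3 gives our main result on one-shot designs.

### 3.1 Basic Results

Let $h=\lceil BD\rceil$, where $B$ is a sufficiently large absolute constant. We call an algorithm $\mathcal T$ a *detector* for $\mathcal Q$ if, for every mixed $P\in\mathcal Q$,
$$\mathbb P_P[\mathcal T\ne1]\le e^{-2h}\qquad\text{and}\qquad\mathbb P_{P^-}[\mathcal T=1]\le e^{-2h}.\tag{1}$$
A *finder* for $\mathcal Q$ is an algorithm that returns a type or abstains, with two guarantees. On every instance, it returns a type with $\theta_x\le0$ with probability at most $\delta/3$. On every mixed $P\in\mathcal Q$, it abstains with probability at most $\delta/3$.

**Lemma 1.** *Fix either design, and let $\Gamma\ge1$. Suppose that every class with a detector of budget $N$ has a finder of budget at most $\Gamma N$. Then the gap for that design is at most $C\Gamma$.*

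The proof is in Appendix A.1. Our finders use two further devices.

**Measurements.** A *measurement of length* $t>0$ of type $x$ is a fresh draw from $\mathcal N(\sqrt t\,\theta_x,1)$. By Lemma 4, the cost of a collection of measurements is their total length, plus at most one sample for each type measured. We only measure type $1$ and types sampled by the detector, so this rounding costs at most $N+1$ samples.

**Slots.** Suppose we are given a list of $m\ge2$ types, possibly with repeats, and nonnegative weights $w_1,\dots,w_m$ with sum at most $W$. Let $n=W/m$, and let $K$ be the least power of two with $K\ge2m$. Give the $j$th entry $\lceil w_j/n\rceil$ *slots*. This uses at most $2m$ slots; add slots of type $1$ until there are $K$. Then $4\le K\le4m$ and $Kn\le4W$. We write $\theta_i$ for the standardized effect of the type in slot $i$.

### 3.2 Gap for Sequential Designs

A detector must distinguish $P$ from $P^-$, so its allocation must make $\sum_xN_x\theta_{x,+}^2$ large. This sum could come from one large effect or from many small ones. The following tournament handles both cases.

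> **Algorithm 1: Tournament$(w,W,h)$**
> 1. Form the $K$ slots. Set $L=\log_2K$ and $T=128\min\{h,L\}$.
> 2. For $r=0,\dots,L-1$: pair the surviving slots, measure each with length $T2^rn$, and keep the slot with the larger measurement in each pair.
> 3. Return the type of the last slot.

> **Algorithm 2: Sequential Finder**
> 1. Run the detector, which has budget $N$, and record its allocation $(N_x)$.
> 2. If $k\le h$, let $\hat x=\text{Tournament}((N_x),N,h)$.
> 3. If $k>h$, run $\text{Tournament}((5N_x/h),5N/h,5)$ independently $h$ times. Give each of the $h$ winners weight $w_j=32N/h$, and let $\hat x=\text{Tournament}(w,32N,h)$.
> 4. Measure $\hat x$ with length $4096N$. Return $\hat x$ if the result exceeds $\sqrt{2h}$, and $??$ otherwise.

**Theorem 1.** *We have $\Gamma^{\rm seq}(k,\delta)\le C(\log k+\log^2d)$.*

The proof is in Appendix A.2. Intuitively, the better slot wins each match with probability at least $1/2$, and the effort spent on the winner doubles. Thus, the expected total signal does not decrease as the budget concentrates on one slot. Next, we show that the second term is necessary.

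**Theorem 2.** *We have $\Gamma^{\rm seq}(k,\delta)\ge c\log^2d$. Consequently, $\sup_{\delta\le1/20}\Gamma^{\rm seq}(k,\delta)=\Theta(\log^2k)$.*

The proof is in Appendix A.3.

### 3.3 Gap for One-Shot Designs

A one-shot experiment cannot move samples toward promising types. Nevertheless, at fixed $\delta$, it also achieves logarithmic overhead.

**Theorem 3.** *For all $k\ge2$ and $\delta\le1/20$, we have $\Gamma^{\rm one}(k,\delta)=\Theta(d\log(ek/d))$. Specifically:*

- ***Upper bound:*** *For every $\mathcal Q\subseteq\mathcal P_k$,*
$$N^{\rm one}_{\rm imp}(\mathcal Q,\delta)\le C\,d\log(ek/d)\,N^{\rm one}_{\rm exist}(\mathcal Q,\delta).$$
- ***Lower bound:*** *There is a class $\mathcal Q\subseteq\mathcal P_k$ with $N^{\rm one}_{\rm exist}(\mathcal Q,\delta)<\infty$ and*
$$N^{\rm one}_{\rm imp}(\mathcal Q,\delta)\ge c\,d\log(ek/d)\,N^{\rm one}_{\rm exist}(\mathcal Q,\delta).$$

In particular, fix $\delta$, and suppose that a balanced design with $n$ samples per type solves the existence problem on $\mathcal Q$. Then a single batch of $O(nk\log k)$ samples solves the improving policy problem on $\mathcal Q$. At the other extreme, when $\delta\le e^{-k}$, the one-shot gap is $\Theta(k)$ while the sequential gap is $\Theta(\log^2k)$.

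## 4 Proof of Theorem 3

We first prove the key lemma. A vector $a$ that can be detected in Gaussian noise with error $e^{-h}$ must satisfy $\|a\|^2\ge ch$. For nonnegative vectors, every test comes with weights $q$ for which more is true: the vectors it detects are also large enough to pay a Bonferroni penalty relative to $q$.

**Lemma 2.** *Let $h\ge5$ be an integer, let $f:\mathbb R^K\to[0,1]$ be measurable, and let $Z\sim\mathcal N(0,I_K)$. Define*
$$R(a)=\mathbb E[f(Z)]+\mathbb E[1-f(Z+a)].$$
*There is $q\in\{1/K,2/K,\dots,1\}^K$ with $\sum_iq_i\le2$ such that every $a\in\mathbb R_{\ge0}^K$ with $R(a)<e^{-h}$ satisfies*
$$\sum_{i=1}^K\frac{a_i^2}{h+\log_+(a_i^2/q_i)}\ge c_0:=\frac1{2400}.\tag{2}$$

*Proof.* Let $\mathcal A=\{a\in\mathbb R^K_{\ge0}:R(a)<e^{-h}\}$ and $\epsilon=1/400$. For $q\ge0$, define
$$M_j(q,a)=\sum_i\min\{a_i^2,4^jq_i\},\qquad F(q,a)=\sum_{j\ge h}\frac{M_j(q,a)}{j(j+1)}.$$
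The function $F$ is continuous, concave, and nondecreasing in $q$. Since $M_j$ is nondecreasing in $j$, we have $M_j\le jF$ for all $j\ge h$.

**Weights for a prior.** Let $\nu$ be a finitely supported distribution on $\mathcal A$, with mean $\bar a$. Since $R(0)=1$, we have $\bar a\ne0$. Let $u=\bar a/\|\bar a\|$ and $q_i=u_i^2$. We claim that $\mathbb E_\nu F(q,a)>\epsilon$. Suppose otherwise.

For $j\ge h$, write $a=a^{\le j}+a^{>j}$, where $a^{\le j}$ keeps the coordinates with $a_i\le2^ju_i$. The coordinates with $2^{l-1}u_i<a_i\le2^lu_i$ contribute at most $2^{1-l}M_l$ to $\langle a,u\rangle$. Hence,
$$\|a^{\le j}\|^2\le jF(q,a),\qquad\langle a^{>j},u\rangle\le\sum_{l>j}2^{1-l}lF(q,a)\le4j2^{-j}F(q,a).\tag{3}$$
Taking $j=h$ gives $\|\bar a\|=\mathbb E_\nu\langle a,u\rangle\le\sqrt{h\epsilon}+\epsilon\le\sqrt h$.

Let $G=\{a:F(q,a)\le1/4\}$, so that $\nu(G)\ge0.99$. Draw $a$ and $a'$ independently from $\nu$. If both lie in $G$, then nonnegativity and (3) give
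$$\langle a,a'\rangle\le j/4+\langle a^{>j},a'\rangle+\langle a,a'^{>j}\rangle.$$
Each of the last two terms is nonnegative and has expectation $\|\bar a\|\,\mathbb E_\nu\langle a^{>j},u\rangle\le4\epsilon\sqrt h\,j2^{-j}$. By Markov's inequality,
$$\mathbb P\big[a,a'\in G\text{ and }\langle a,a'\rangle>j/2\big]\le32\epsilon\sqrt h\,2^{-j}.$$
Now let $\Lambda(z)=\mathbb E_\nu[\mathbf 1_G(a)e^{\langle a,z\rangle-\|a\|^2/2}]$. Then
$$\mathbb E[\Lambda(Z)^2]=\mathbb E\big[\mathbf 1_G(a)\mathbf 1_G(a')e^{\langle a,a'\rangle}\big]\le e^{h/2}+32\epsilon\sqrt h\sum_{j\ge h}e^{(j+1)/2}2^{-j}\le e^{h/2}+\sqrt h\le2e^{h/2}.$$
By the definition of $\mathcal A$, we have $\mathbb E[f(Z)]\le e^{-h}$ and $\mathbb E[f(Z)\Lambda(Z)]\ge\nu(G)(1-e^{-h})\ge1/2$. The Cauchy–Schwarz inequality then gives $1/4\le2e^{-h/2}$, which is false for $h\ge5$. This proves the claim.

**Weights for all of $\mathcal A$.** By the claim and the minimax theorem, every finite subset of $\mathcal A$ has a probability vector $q$ with $F(q,a)\ge\epsilon$ throughout that subset. By compactness of the simplex, a single $q$ works for all of $\mathcal A$. Replace each $q_i$ by $\max\{1,\lceil Kq_i\rceil\}/K$. This does not decrease $F$, and the new weights sum to at most $2$.

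Finally, let $j_i$ be the least integer $j\ge h$ with $a_i^2\le4^jq_i$, and consider the contribution of coordinate $i$ to $F$. The terms with $j\ge j_i$ sum to $a_i^2/j_i$. The terms with $j<j_i$ at least double at each step, so they sum to at most $2a_i^2/((j_i-1)j_i)\le a_i^2/j_i$. Thus, $\epsilon\le2\sum_ia_i^2/j_i$. Since $h+\log_+(a_i^2/q_i)\le3j_i$, we obtain (2). ∎

We now prove the two parts of the theorem.

### Upper bound

Let $\mathcal T$ be a one-shot detector with budget $N$. Our finder collects a *pilot*, which determines the weights, and *probes*, which test individual slots. The pilot affects only the thresholds applied to the probes, so both can be collected in one batch.

> **Algorithm 3: One-Shot Finder**
> 1. Draw the allocation $(N_x)$ of $\mathcal T$. Form slots with weights $N_x$ and $W=N$. Let $t=\min\{h,2K/c_0\}$, and let $S\ge0$ be the least integer with $t2^S\ge2K/c_0$.
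> 2. *Pilot.* Take a measurement $Y_i$ of length $2n$ for each slot $i$. Also draw $N_x$ separate samples of each type $x$, and keep only their remainders.
> 3. *Probes.* For each scale $s=0,\dots,S$, split the slots into blocks of size $2^s$. Independently choose one uniformly random slot from each block, and measure it with length $32t2^sn$.
> 4. Compute weights $q$ from the pilot, as described below.
> 5. Return the type of any slot $i$ whose probe at some scale $s$ exceeds $\sqrt{2h+4\log_+(2^{-s}/q_i)}$. If there is none, return $??$.

If $S\ge1$, then $t=h$ and $2^S<4K/(c_0h)\le K$, so the blocks are well defined. We also have $t\le Cd$ and $S+1\le C\log(ek/d)$. Each scale has total length $32tKn\le128tN$. Hence, the budget is at most $CNd\log(ek/d)$.

**Choice of weights.** Regard a vector $v\in\mathbb R^K$ as one measurement of length $n$ per slot. The slots of type $x$ have total length at least $N_x$, so by Lemma 4 we can simulate from $v$ all the scores that $\mathcal T$ needs. Let $\phi(v)$ be the probability that $\mathcal T$ then outputs $1$, given its allocation and the pilot remainders. Define
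$$f(z)=1-\phi\big((Y-z)/\sqrt2\big).$$
Let $q$ be the first vector, in a fixed order, that satisfies the conclusion of Lemma 2 for $f$. By continuity, it is enough to check (2) at rational $a$, so this choice is measurable.

Fix a mixed $P\in\mathcal Q$, and set $a_i=\sqrt{2n}\,\theta_{i,+}$. Given the allocation, $(Y-Z)/\sqrt2$ is distributed as a vector of length-$n$ measurements under $P$. Likewise, $(Y-Z-a)/\sqrt2$ is distributed as such a vector under $P^-$. Thus, (1) gives $\mathbb E[R(a)]\le2e^{-2h}$. By Markov's inequality, (2) holds for this $a$ with probability at least $1-2e^{-h}$.

From now on, we condition on the allocation and the pilot.

**Validity.** Consider any instance. Slot $i$ is probed at scale $s$ with probability $2^{-s}$. If $\theta_i\le0$, this probe exceeds its threshold with probability at most $e^{-h}\min\{1,4^sq_i^2\}$. By Lemma 7, the probability of returning a type with nonpositive effect is at most
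$$e^{-h}\sum_i\sum_s\min\{2^{-s},2^sq_i^2\}\le4e^{-h}\sum_iq_i\le8e^{-h}\le\delta/3.$$

**Abstention.** Suppose that (2) holds. Write $\lambda_i=h+\log_+(a_i^2/q_i)$ and $\rho_i=a_i^2/\lambda_i$. Let $I=\{i:\rho_i\ge c_0/(2K)\}$, so that $\sum_{i\in I}\rho_i\ge c_0/2$. For $i\in I$, let $s_i\ge0$ be the least integer with $t2^{s_i}\rho_i\ge1$. Note that $s_i\le S$.

We first show that some $i\in I$ is likely to be probed at its own scale $s_i$. This is certain if some $s_i=0$. Otherwise, $t=h$, and minimality gives $2^{-s_i}>h\rho_i/2$ for all $i\in I$. Selections in different blocks are independent, and selections within a block are mutually exclusive. So the probability that no $i\in I$ is probed at scale $s_i$ is at most
$$\exp\Big(-\sum_{i\in I}2^{-s_i}\Big)\le e^{-c_0h/4}.$$

Now consider one such probe. Its mean is $4\sqrt{t2^{s_i}}\,a_i\ge4\sqrt{\lambda_i}$. Since $t\le\lambda_i$, we have $2^{-s_i}\le t\rho_i\le a_i^2$, so its threshold is at most $2\sqrt{\lambda_i}$. It therefore misses the threshold with probability at most $e^{-2\lambda_i}\le e^{-h}$.

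In total, the abstention probability is at most $3e^{-h}+e^{-c_0h/4}\le\delta/3$. The upper bound follows from Lemma 1.

### Lower bound

We hide the signal in a group of types of unknown size. The data reveal the group, but only after the allocation has been fixed. Since $\Gamma^{\rm one}\ge1$, we may assume that $k\ge32$.

**The class.** Let $K$ be the largest power of two less than $k$. A *group* is a dyadic interval $g\subseteq[K]$ with $|g|\ge\max\{16,d/4\}$. The number $L$ of possible group sizes satisfies $L\ge c\log(ek/d)$. Label the groups by distinct positive integers $\iota(g)$.

Let $\sigma_x=5^x$. For a group $g$ and $\xi\in\{-1,3\}^g$, define an instance by
$$\theta_x=\xi_x/\sqrt{|g|}\quad(x\in g),\qquad\theta_k=-\iota(g),\qquad\theta_x=0\quad\text{otherwise}.$$
Let $\mathcal Q$ consist of those instances in which at least a third of the entries of $\xi$ equal $3$.

**Policy existence.** Draw $n=\lceil CD\rceil$ samples of each type, and let $\hat\theta_x$ be the mean score. Output $1$ if the integer nearest to $-\hat\theta_k$ labels a group $\hat g$ with
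$$|\hat g|^{-1/2}\sum_{x\in\hat g}\hat\theta_x>1/6,$$
and abstain otherwise. The probability of outputting $1$ is at most $e^{-n/8}$ if $\theta\ge0$, and at most $e^{-n/72}$ if $\theta\le0$. On $\mathcal Q$, the statistic for the true group has mean at least $1/3$, so the abstention probability is at most $2e^{-n/8}+e^{-n/72}$. Hence, $N^{\rm one}_{\rm exist}(\mathcal Q,\delta)\le CKD$.

**Improving policy.** Let $\epsilon=10^{-3}$. Suppose that a one-shot algorithm solves the improving policy problem on $\mathcal Q$ with budget $N\le\epsilon^2dLKD/16$. It suffices to derive a contradiction.

Choose a group size uniformly, then $g$ uniformly among the groups of that size, and then $\xi$ uniformly from all of $\{-1,3\}^g$. The allocation is independent of these choices. Define
$$z_x=\sqrt{N_x/|g|},\qquad\Psi=\sum_{x\in g}\min\Big\{1,\frac{z_x^2}{\epsilon D}\Big\}^2.$$
A given $x\in[K]$ lies in a random group of size $m$ with probability $m/K$. Summing over the dyadic sizes $m$ with Lemma 7 gives
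$$\mathbb E[\Psi]=\frac1{LK}\,\mathbb E\sum_{x\le K}\sum_mm\min\Big\{1,\frac{N_x}{\epsilon Dm}\Big\}^2\le\frac{4\,\mathbb E\sum_xN_x}{\epsilon DLK}\le\frac{\epsilon d}4.\tag{4}$$
So $\Psi\le\epsilon d$ with probability at least $3/4$. Condition on a group and an allocation for which this holds.

Call $x\in g$ *heavy* if $z_x^2>\epsilon D$, and *light* otherwise. There are at most $\epsilon d$ heavy types. For a light type $x$, let $\ell_x$ be the log-likelihood ratio of its scores for $\xi_x=3$ against $\xi_x=-1$. Given $\xi_x$, it is Gaussian with mean $\pm8z_x^2$ and standard deviation $4z_x$. Since $8z_x^2\le D/20$, the fourth moment bound gives
$$\sum_{x\text{ light}}\mathbb P[\ell_x>D/10]\le\sum_{x\text{ light}}3\Big(\frac{80z_x}D\Big)^4\le\frac{3\cdot80^4\epsilon^2\Psi}{D^2}\le\frac1{20}.$$

Let $G$ be the event that all of the following hold:

- every heavy type has $\xi_x=-1$;
- at least half of the light types have $\xi_x=3$;
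- every light type has $\ell_x\le D/10$.

The first condition is independent of the other two, so $\mathbb P[G]\ge0.45\cdot2^{-\epsilon d}$. On $G$, the number of entries of $\xi$ equal to $3$ is at least $(|g|-\epsilon d)/2\ge|g|/3+1$.

Let $E$ be the event that the instance lies in $\mathcal Q$ and the output is not an improving policy. On $G\setminus E$, the output is improving. By Lemma 6, the largest type $\hat x\in g$ to which it assigns treatment $1$ has $\xi_{\hat x}=3$, and is therefore light.

Change $\xi_{\hat x}$ to $-1$, keeping the data and the algorithm's random choices fixed. The new instance is still in $\mathcal Q$, and by Lemma 6 the same output is no longer improving. This defines a map from $G\setminus E$ into $E$. The map is injective, because the output determines $\hat x$. It multiplies the joint density by $e^{-\ell_{\hat x}}\ge e^{-D/10}$. Hence, $\mathbb P[G]\le(1+e^{D/10})\mathbb P[E]$.

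Removing the conditioning, we obtain
$$\mathbb P[E]\ge\frac34\cdot\frac{0.45\cdot2^{-\epsilon d}}{2e^{D/10}}\ge\frac{e^{-0.11D}}6>2\delta,$$
where the last step uses $20^{0.89}>12$. But on every instance in $\mathcal Q$, the algorithm errs or abstains with probability at most $2\delta$. This is a contradiction. ∎

**Remark (equal variances).** With $\sigma_x=1$ for all $x$, the gap is still $\Omega(\log\log k)$. Take $K$ to be a power of two of order $\log k$, and replace each type $x\le K$ by a block of $25^x$ types. Give one member of the block the effect $5^{x-K}\theta_x$ and the others zero, and let $\theta_k$ encode these members as well as $g$. The existence test samples each member of block $x$ exactly $25^{K-x}n$ times.

In the lower bound, choose the members uniformly, and replace $N_x$ by $25^{x-K}$ times the number of samples of the chosen member. This quantity has expectation $25^{-K}$ times the number of samples in the block. The budget enters only through (4), so the proof goes through with $\min\{d,K\}$ in place of $d$ and both budgets multiplied by $25^K$.

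## 5 Conclusion

We have shown that the reduction from policy existence to policy improvement can be reversed when the experimenter controls the allocation. At a fixed error level, the overhead is logarithmic in the number of types, and this is optimal for one-shot experiments. Thus, the cost of testing for existence bounds the size of the trial needed to find an improving policy.

Several questions remain. At fixed $\delta$, we do not know whether the sequential gap is bounded, and for equal variances we only place the one-shot gap between $\log\log k$ and $\log k$. We also do not know how to compute the weights in Algorithm 3 efficiently. Finally, our policies act on just two types. This meets the definition of improvement, but it gives no guarantee on the share of the optimal gain that they capture.

## References

- L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi (2010). On combinatorial testing problems. *Annals of Statistics* 38(5).
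- H. Bastani, O. Bastani, and S. Chen (2026). A hierarchy of policy learning problems. arXiv:2607.03385.
- R. Degenne and W. Koolen (2019). Pure exploration with multiple correct answers. *NeurIPS*.
- U. Feige, P. Raghavan, D. Peleg, and E. Upfal (1994). Computing with noisy information. *SIAM Journal on Computing* 23(5).
- M. Gail and R. Simon (1985). Testing for qualitative interactions between treatment effects and patient subsets. *Biometrics* 41(2).
- O. Goldreich (2014). On multiple input problems in property testing. *RANDOM*.
- X.-Y. Gong and M. Sellke (2023). Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995.
- O. Grossman and D. Moshkovitz (2016). Amplification and derandomization without slowdown. *FOCS*.
- G. Imbens, L. Masoero, A. Rakhlin, T. Richardson, and S. Vijaykumar (2026). Demonstration experiments. arXiv:2603.06941.
- H. Kano, J. Honda, K. Sakamaki, K. Matsuura, A. Nakamura, and M. Sugiyama (2019). Good arm identification via bandit feedback. *Machine Learning* 108.
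- Z. Karnin, T. Koren, and O. Somekh (2013). Almost optimal exploration in multi-armed bandits. *ICML*.
- J. Katz-Samuels and K. Jamieson (2020). The true sample complexity of identifying good arms. *AISTATS*.
- E. Kaufmann, W. Koolen, and A. Garivier (2018). Sequential test for the lowest mean: From Thompson to Murphy sampling. *NeurIPS*.
- Z. Li and W. C. Cheung (2026). Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620.
- D. Rubin, S. Dudoit, and M. van der Laan (2006). A method to increase the power of multiple testing procedures through sample splitting. *Statistical Applications in Genetics and Molecular Biology* 5(1).

## A Proofs for Sections 3.1 and 3.2

### A.1 Proof of Lemma 1

Take an algorithm that solves the existence problem on $\mathcal Q$. Run it independently $m=\lceil16h/D\rceil\le C$ times. Return $0$ or $1$ if a strict majority of the runs do, and abstain otherwise. Call this algorithm $\mathcal T$. Since $\delta\le1/16$,
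$$2^m(2\delta)^{m/2}\le\delta^{m/8}\le e^{-2h}.$$
Thus, $\mathcal T$ errs with probability at most $e^{-2h}$ on every instance, and is correct with probability at least $1-e^{-2h}$ on $\mathcal Q$. In particular, it is a detector, so it yields a finder. Exchanging the two treatments gives a second finder, for negative effects.

Run $\mathcal T$ and both finders. If $\mathcal T$ returns $0$, output $0$. Otherwise, abstain if either finder abstains. If the finders return distinct types, assign treatment $1$ to the first and treatment $0$ to the second. If they return the same type, one of them has erred, and we output $0$.

An incorrect output requires an error by $\mathcal T$ or by a finder, which has probability at most $e^{-2h}+2\delta/3\le\delta$. The abstention probability is at most $2\delta/3$ on mixed instances in $\mathcal Q$, and at most $e^{-2h}$ on the other instances in $\mathcal Q$. ∎

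### A.2 Proof of Theorem 1

We first analyze Algorithm 1 for an arbitrary parameter $h\ge5$.

**Lemma 3.** *On a list of $m\ge2$ entries, Algorithm 1 uses total length at most $CW\min\{h,\log m\}\log m$. If $\sum_jw_j\theta_{j,+}^2\ge h$, then its output satisfies $\theta_{\hat x,+}^2\ge h/(16W)$ with probability at least $1-3e^{-h/2}$.*

*Proof.* Each of the $L$ rounds has total length $TKn\le4TW$, which gives the first claim.

Define the *strength* of a slot $i$ that survives $r$ rounds to be $\sqrt{2^rn}\,\theta_{i,+}$. Call the slot *strong* if its strength is at least $\sqrt h/2$. Let $\lambda_r=2^{r/L}\in[1,2]$, and let $U_r$ be $\lambda_r$ times the sum of the squared strengths after $r$ rounds. Then $U_0\ge h$.

**A strong slot appears.** Consider a match in round $r$ between strengths $v'\le v<\sqrt h/2$. The winner contributes $2\lambda_{r+1}v_{\rm win}^2$ to $U_{r+1}$, where $v_{\rm win}\in\{v,v'\}$. We claim that
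$$\mathbb E\big[e^{-2\lambda_{r+1}v_{\rm win}^2}\big]\le e^{-\lambda_r(v^2+v'^2)}.\tag{5}$$
This is immediate if $v=v'$. Otherwise, the weaker slot wins with probability $p\le\Phi(-z)$, where $z=\sqrt{T/2}\,(v-v')$ and $\Phi$ is the standard normal distribution function. Let $\gamma=v\sqrt{32/T}$ and
$$\Delta=\lambda_{r+1}(v^2-v'^2)\le4v(v-v')=\gamma z.$$
The left side of (5) equals $\beta e^{-\lambda_{r+1}(v^2+v'^2)}$, where $\beta=(1-p)e^{-\Delta}+pe^\Delta$.

If $\gamma\le1/2$, then Lemma 7 gives $pe^\Delta\le1-p$. Hence, $\beta-1=(1-e^{-\Delta})(pe^\Delta-(1-p))\le0$.

If $\gamma>1/2$, then $T<128v^2<32h$, so $T=128L$. By Lemma 7,
$$\beta\le1+\tfrac12e^{\gamma z-z^2/2}\le1+\tfrac12e^{\gamma^2/2}\le e^{2\gamma^2}=e^{v^2/(2L)}\le e^{(\lambda_{r+1}-\lambda_r)v^2}.$$
In both cases, (5) follows.

The matches in a round are conditionally independent. So $e^{-U_r}$, stopped when a strong slot first appears, is a supermartingale. If no strong slot appears, even after the last round, then $U_L<h/2$. This has probability at most $e^{h/2}e^{-U_0}\le e^{-h/2}$.

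**Strength persists.** Choose a strong slot when one first appears, and follow the winners of the matches along its path through the tournament. A slot of strength $v$ loses to one of strength less than $0.8v$ with probability at most $e^{-Tv^2/100}\le e^{-2v^2}$, since $T\ge256$. Otherwise, the winner's squared strength in the next round is at least $1.28v^2$. The probability that such a loss ever occurs along the path is at most
$$\sum_{j\ge0}\exp(-1.28^jh/2)\le e^{-h/2}\sum_{j\ge0}e^{-0.7j}\le2e^{-h/2}.$$
If none occurs, the final slot is strong, so $4W\theta_{\hat x,+}^2\ge Kn\theta_{\hat x,+}^2\ge h/4$. ∎

We now show that Algorithm 2 is a finder. On any instance, Step 4 accepts a type with nonpositive effect with probability at most $e^{-h}\le\delta/3$.

Fix a mixed $P\in\mathcal Q$. Let $A$ be the event that $\mathcal T=1$ and $\sum_xN_x\theta_{x,+}^2<h$. By Lemma 5 and (1),
$$\mathbb P_P[A]^2\le e^h\,\mathbb P_{P^-}[A]\le e^{-h}.$$
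Thus, $\sum_xN_x\theta_{x,+}^2\ge h$ with probability at least $1-2e^{-h/2}$. Condition on such an allocation.

If $k\le h$, then Lemma 3 applies directly in Step 2. If $k>h$, then each of the $h$ preliminary winners satisfies $\theta_{x,+}^2\ge h/(16N)$ with probability at least $1-3e^{-5/2}\ge3/4$. By Hoeffding's inequality, at least half of them do so, except with probability $e^{-h/8}$. In that case $\sum_jw_j\theta_{j,+}^2\ge h$, and Lemma 3 applies to the final tournament.

In both cases, $\theta_{\hat x,+}^2\ge h/(512N)$ except with probability $Ce^{-h/8}$. The measurement in Step 4 then has mean at least $2\sqrt{2h}$, so it misses its threshold with probability at most $e^{-h}$. The total abstention probability is at most $Ce^{-h/8}\le\delta/3$.

The preliminary tournaments cost at most $CN\log k$ in total. The last tournament costs at most $CN\log^2\min\{h,k\}\le CN\log^2d$. The theorem follows from Lemma 1. ∎

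### A.3 Proof of Theorem 2

Since $\Gamma^{\rm seq}\ge1$, we may assume that $d$ exceeds a large constant. Let $J=\lfloor\log_{16}d\rfloor$ and $K=4^J\le\sqrt d$, and let $b_j=3-4j/J$ for $0\le j\le J$. Take $\sigma_x=5^x$. Let $\mathcal Q$ consist of the instances in which $\theta_1,\dots,\theta_K\in\{b_0,\dots,b_J\}$, at least half of these equal $3$, and $\theta_x=-1$ for $x>K$.

**Policy existence.** On $\mathcal Q$, the average of $\theta_1,\dots,\theta_K$ is at least $1$. Draw $\lceil CD/K\rceil$ samples of each of these types, and $\lceil CD\rceil$ samples of type $k$. Output $1$ if the pooled mean score of the first $K$ types exceeds $1/2$ and the mean score of type $k$ is below $-1/2$. Abstain otherwise. By the Gaussian tail bound, this solves the existence problem on $\mathcal Q$. Since $K\le D$, its budget is $O(D)$.

**Improving policy.** Suppose that an algorithm solves the improving policy problem on $\mathcal Q$ with budget $N$. Let $t_0=4N/K$. Define the *level* $j(t)$ to be the least integer $j\ge0$ with $t\le2^jt_0$, capped at $J$.

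Run the algorithm under an auxiliary law $\mathbb P_*$ in which the $t$th score of each type $x\le K$ has mean $b_{j(t)}$. Everything else is distributed as in $\mathcal Q$. Under this law, a type looks worse the more it is sampled.

To each transcript, we assign an instance as follows. For $x\le K$, set $\theta_x=b_{j(N_x)}$, with one exception. If the output assigns treatment $1$ to some type in $[K]$, then set $\theta_{\hat x}=-1$ for the largest such type $\hat x$. Fewer than $K/4$ types have $N_x>t_0$, so this instance lies in $\mathcal Q$. By Lemma 6, the output is not an improving policy for it.

Next, we bound the squared differences between the score means under $\mathbb P_*$ and under the assigned instance. Take $x\le K$ with $x\ne\hat x$, and let $j=j(N_x)$. For $1\le l\le j$, at most $2^{j-l}t_0\le2^{1-l}N_x$ of its scores have level $j-l$. Its contribution is therefore at most
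$$\sum_{l\ge1}2^{1-l}N_x(4l/J)^2=192N_x/J^2.$$
The contribution of $\hat x$ is at most $16\cdot2^{J-1}t_0=32N2^{-J}\le36N/J^2$. Hence, the total is at most $228N/J^2$.

There are at most $(J+1)^K$ possible assignments. So for some $P\in\mathcal Q$, the event $A$ that the transcript is assigned $P$ has $\mathbb P_*[A]\ge(J+1)^{-K}$. By Lemma 5,
$$2\delta\ge\mathbb P_P[A]\ge(J+1)^{-2K}e^{-228N/J^2}.$$
For large $d$, we have $\log2+2K\log(J+1)\le d/2\le D/2$. Thus, $N\ge cDJ^2$, and the gap is at least $c\log^2d$. The statement about the supremum follows by taking $\delta$ small enough that $d=k$ and applying Theorem 1. ∎

## B Helper Lemmas

**Lemma 4 (Measurements).** *Measurements of type $x$ with total length $t$ can be generated from $\lceil t\rceil$ samples, even if their lengths are chosen sequentially. Conversely, $\lfloor t\rfloor$ scores can be generated from measurements of fixed lengths with total $t$. Neither simulation uses $\theta_x$.*

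*Proof.* Interpolate the partial sums of the scores by independent Brownian bridges. The result is a Brownian motion with drift $\theta_x$, and its successive normalized increments are measurements. For the converse, interpolate the unnormalized measurements in the same way, and read off unit increments. ∎

**Lemma 5 (Change of measure).** *Run an algorithm with a finite budget under two laws $\mathbb P$ and $\mathbb P'$. Suppose they differ only in that the $t$th score has conditional distribution $\mathcal N(m_t,1)$ under $\mathbb P$ and $\mathcal N(m_t',1)$ under $\mathbb P'$. Here, $m_t$ and $m_t'$ are functions of the past and of the chosen type. If $\sum_t(m_t-m_t')^2\le H$ on an event $A$, then $\mathbb P[A]^2\le e^H\,\mathbb P'[A]$.*

*Proof.* Let $\Delta_t=m_t-m_t'$, and let $Z_t$ be the $t$th score minus $m_t'$. The likelihood ratio is $\Lambda=\exp(\sum_t\Delta_tZ_t-\frac12\sum_t\Delta_t^2)$. The variable $\Lambda^2\exp(-\sum_t\Delta_t^2)$ is the likelihood ratio for the shifts $2\Delta_t$, so it has mean one under $\mathbb P'$. By the Cauchy–Schwarz inequality, $\mathbb P[A]^2\le\mathbb P'[A]\,\mathbb E'[\mathbf 1_A\Lambda^2]\le e^H\,\mathbb P'[A]$. ∎

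**Lemma 6 (Largest treated type).** *Let $\sigma_x=5^x$, $g\subseteq[k]$, and $\eta>0$. Suppose that $\theta_x\le3\eta$ on $g$ and $\theta_x\le0$ elsewhere. Then every improving policy assigns treatment $1$ to some type in $g$, and the largest such type $\hat x$ has $\theta_{\hat x}>-\eta$.*

*Proof.* The treated types must have positive total effect, so one of them lies in $g$. If $\theta_{\hat x}\le-\eta$, their total effect is at most $\eta(-5^{\hat x}+3\sum_{x<\hat x}5^x)<0$. ∎

**Lemma 7 (Elementary bounds).** *For $y,z\ge0$,*
$$\sum_{j\in\mathbb Z}\min\{2^j,y^22^{-j}\}\le4y,\qquad\Phi(-z)\le\tfrac12e^{-z^2/2},\qquad\frac{\Phi(z)}{\Phi(-z)}\ge e^{z/2}.$$

*Proof.* For the first bound, sum the two geometric series on either side of $2^j=y$. The second is the standard Gaussian tail bound. It implies that $\log(\Phi(z)/\Phi(-z))$ has derivative at least $\Phi'(z)/\Phi(-z)\ge\sqrt{2/\pi}>1/2$, which gives the third. ∎
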